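# Recurrent Events Identify Additive Treatment Effects in Open-Label Trials with Treatment Switching, without an Exclusion Restriction or a Selection Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients in a randomized trial often change treatment for reasons related to their prognosis. If the trial is open-label, assignment may also affect the outcome directly, so it is not a valid instrument. An existing remedy restricts how unmeasured factors drive switching. We show that no such restriction is needed when the outcome can recur and all events are recorded. Suppose that treatment received and treatment assigned add deterministic, time-varying amounts to the event intensity, and that events and switches occur at bounded rates and never simultaneously. Then randomization identifies both effects at almost every time at which the between-arm difference in uptake has a nonzero derivative. The unmeasured intensity may be any bounded process, it may jump at the moment of switching, and switching may respond to earlier events. A Lipschitz treatment effect remains identified in the presence of smooth patient-specific direct and carry-over effects. First events alone do not suffice. On Hölder classes with steadily changing uptake, which also admit hidden background events, we construct an estimator with uniform error of order $(\log n)^{-1/2}$ and prove a minimax lower bound of order $\log\log n/\log n$. Under a finite-dimensional model for the treatment effect and a rank condition, an estimator based on overdispersion is asymptotically normal at rate $n^{-1/2}$.

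## 1 Introduction

Randomization makes the arms of a trial comparable at baseline, but it does not control what patients take afterwards. Those who switch treatment usually differ in prognosis from those who do not, often in unrecorded ways. Instrumental variable (IV) methods address this by using the assignment as an instrument for the treatment received (Robins and Tsiatis, 1991). Structural cumulative survival models (SCSMs) are a convenient setting for such methods (Martinussen et al., 2017; Ying and Tchetgen Tchetgen, 2023; Michiels et al., 2023). These analyses rely on the exclusion restriction, which is doubtful when patients and physicians know the assignment.

Ying (2022) added a direct effect of assignment to the SCSM. The model then has two unknown functions, while randomization supplies one equation at each time. He obtained a second equation by assuming that assignment and unmeasured prognosis do not interact on the probability of being treated. This adapts the GENIUS method of Tchetgen Tchetgen et al. (2021), which builds on Lewbel (2012). The assumption is demanding. If only control patients cross over, for example, it forces crossover to be unrelated to prognosis. The underlying question is whether the two effects can be separated without any assumption on who switches.

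In this paper we show that they can, provided that the outcome is recurrent and the additive structure extends to the recurrences. Such outcomes are common in safety analyses. The application in Ying (2022), to the OPTIONS trial, concerns the time to the *first* severe sign or symptom, an event that can recur. Our approach applies the randomization equation to randomly thinned versions of the event process. Under bounded event and switching rates, these equations determine both effects at almost every time at which net switching takes place. The result holds for every confounding mechanism in the model, with no exceptional set, and neither the effects nor the unmeasured intensity need be continuous. The reason is that an individual's treatment is an integer, whereas the average uptake moves continuously.

Earlier work on recurrent events uses other sources of identification. Matsui (2004) and Jiang et al. (2023) retain the exclusion restriction. Kundu et al. (2026) use an instrumented difference-in-differences design. The self-controlled case series (Farrington, 1995) removes confounders that are constant in time, but not a change in prognosis that prompts the switch. Kang et al. (2024) review methods for invalid instruments. Two of our ingredients have familiar precedents. The exponential weights are those of the SCSM literature, and the quadratic equation in Section 4 is a point-process relative of the equations of Rigobon (2003). Fourier arguments of a flavor similar to ours also appear in the identification of location mixtures (Bordes et al., 2006).

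Section 2 presents the model and assumptions. Section 3 gives the identification results, and Section 4 treats estimation and its limits. Section 5 works through an example in closed form. Proofs are in the appendix. The paper is theoretical and reports no simulations or data analysis.

## 2 Preliminaries

We scale the follow-up period to $[0,1]$ and use the following notation.

- $Z\in\{0,1\}$ is the assignment, with known mean in $(0,1)$. We write $Z^c=Z-\mathbb E(Z)$ and $\mathbb E_z=\mathbb E(\cdot\mid Z=z)$, and likewise $\mathrm{Var}_z$ and $\mathrm{Cov}_z$.
- $D(t)\in\{0,1\}$ is the treatment received, taken to be left-continuous. $S(I)$ is the number of switches in a set $I$. Patients may switch repeatedly and in either direction.
- $N$ is the event process, with event times $T_1<T_2<\cdots$ in $[0,1]$. $N(I)$ is the number of events in $I$.
- $\delta(t)=\mathbb E_1D(t)-\mathbb E_0D(t)$ is the difference in uptake between the arms.

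We observe $(Z,D,N)$. Throughout, $K\ge1$ is a finite constant.

A patient's unmeasured prognosis consists of a jointly measurable process $U$, with $0\le U\le K$, and a simple point process $N_0$ of background events that occur under every treatment. Let $(\mathcal F_t)$ be a filtration to which $N$ and $D$ are adapted, with $Z$ and the entire paths of $U$ and $N_0$ measurable with respect to $\mathcal F_0$. We assume that $N=N_0+N_1$, where $N_1$ has $\mathcal F_t$-intensity

$$
U(t)+b_D(t)D(t)+b_Z(t)Z. \tag{1}
$$

Here $b=(b_D,b_Z)$ is a pair of measurable deterministic functions bounded by $K$, and (1) is nonnegative for all values of treatment and assignment. The model has three features.

1. As in Ying (2022), the effects are additive and short-lived, and they vary freely over time. Unlike that paper, we require this of all events, not only the first.
2. There is no model for $D$. Switching may depend on $Z$, on past events, and on the past and future of $(N_0,U)$, with arbitrary interactions.
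3. The case $N_0=0$ is the additive frailty model. A nonzero $N_0$ permits other kinds of dependence among events, and lets the potential outcome itself act as the confounder.

Under an intervention that fixes the treatment path $\bar d$ and the assignment $z$, the event process is $N_0$ plus a conditionally Poisson process with intensity $U+b_Dd+b_Zz$. Put $B_D(t)=\int_0^tb_D$ and $B_Z(t)=\int_0^tb_Z$. The potential time to the first event satisfies

$$
\frac{\mathbb P\{T_1(\bar 1,z)>t\}}{\mathbb P\{T_1(\bar 0,z)>t\}}=e^{-B_D(t)},\qquad
\frac{\mathbb P\{T_1(\bar d,1)>t\}}{\mathbb P\{T_1(\bar d,0)>t\}}=e^{-B_Z(t)}
$$

whenever the denominators are positive. Thus $B_D$ and $B_Z$ are the estimands of Ying (2022).

**Assumption 1 (IV independence).** $Z$ is independent of $(N_0,U)$.

This is guaranteed by randomization. In the next assumption, $(m)_k=m(m-1)\cdots(m-k+1)$ and $|I|$ is the length of $I$.

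**Assumption 2 (Bounded rates).** For $z=0,1$, every $k\ge0$ and every finite union of intervals $I$,

$$
\mathbb E_z\,(N(I))_k\le(K|I|)^k,\qquad \mathbb E_z\{(N(I))_k\,S(I)\}\le(K|I|)^{k+1}.
$$

This concerns only the observed law. It holds if, given the observed history, events and switches have intensities at most $K$ and never occur at the same instant. A switch may still coincide with a jump of $U$. Taking $k=0$ shows that $\delta$ is $2K$-Lipschitz, and hence differentiable almost everywhere.

The last assumption concerns the untreated event process, obtained with $\bar d=\bar0$ and $z=0$. Its product densities are the densities of its factorial moment measures (Daley and Vere-Jones, 2003, Chapter 5).

**Assumption 3 (Regular background).** The untreated process has product densities $\rho_k\le K^k$. For almost every $s$, there are numbers $r_k(s)$ such that, for every $k\geq1$,

$$
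\eta^{-k}\int_{[s,s+\eta]^k}|\rho_k-r_k(s)|\longrightarrow0\quad\text{as }\eta\downarrow0 .
$$

The limit holds whenever $\rho_k$ is continuous. When $N_0=0$, the whole assumption is automatic. In that case $\rho_k(t_1,\dots,t_k)=\mathbb E\prod_jU(t_j)$. By the Lebesgue differentiation theorem and Fubini's theorem, almost every $s$ is almost surely a Lebesgue point of $U$. Bounded convergence then gives the limit with $r_k(s)=\mathbb E\,U(s)^k$.

We take follow-up to be complete. If a censoring time $C$ is $\mathcal F_0$-measurable and $(N_0,U,C)$ is independent of $Z$, then (1) and Assumption 1 continue to hold among patients with $C\ge1$. The results can then be applied to that population.

## 3 Identification

For a bounded measurable function $v$, real or complex, and a candidate pair $\tilde b$, define

$$
H(v;\tilde b)=\prod_j\{1+v(T_j)\}\,\exp\Big[-\int_0^1v(t)\{\tilde b_D(t)D(t)+\tilde b_Z(t)Z\}\,dt\Big],
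$$

$$
\Psi(v;\tilde b)=\mathbb E_1H(v;\tilde b)-\mathbb E_0H(v;\tilde b).
$$

**Proposition 1.** Under model (1) and Assumptions 1–3, for $z=0,1$,

$$
\mathbb E_zH(v;b)=G(v):=1+\sum_{k\ge1}\frac1{k!}\int_{[0,1]^k}v(t_1)\cdots v(t_k)\,\rho_k(t_1,\dots,t_k)\,dt_1\cdots dt_k. \tag{2}
$$

In particular, $\Psi(v;b)=0$.

The choice $v=-\mathbf 1_{[0,t]}$ gives the integrated form of the first estimating equation of Ying (2022). More generally, retain an event at time $t$ with probability $u(t)$. Then $\prod_j\{1-u(T_j)\}$ is the probability that no event is retained, so $\Psi(-u;b)=0$ is the same equation applied to the first retained event. We need only the family

$$
\mathcal U=\big\{u_1\mathbf 1_{(s,s+h]}+u_2\mathbf 1_{(t,t+h]}:\ u_1,u_2\in[0,1],\ \ 0\le s<s+h\le t\le 1-h\big\}.
$$

**Theorem 1.** Assume model (1) and Assumptions 1–3. If a bounded measurable pair $\tilde b$ satisfies $\Psi(-u;\tilde b)=0$ for all $u\in\mathcal U$, then

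$$
\tilde b_D(s)=b_D(s)\quad\text{and}\quad\tilde b_Z(s)=b_Z(s)\qquad\text{for almost every }s\text{ with }\delta'(s)\ne0 .
$$

In particular, if $\delta'\neq0$ almost everywhere, the observed law identifies $B_D$ and $B_Z$ on $[0,1]$.

Suppose that patients start on their assigned treatment and switch at most once. If the switching time has subdensity $f_z$ in arm $z$, then $\delta'=-(f_0+f_1)$. The theorem therefore applies wherever switching occurs in either arm. This includes one-way crossover, and also equal switching rates in the two arms, where there is no heteroscedasticity for GENIUS to use. Some switching is necessary, since only $b_D+b_Z$ enters (1) when $D\equiv Z$.

The idea of the proof is as follows. Suppose that a candidate misses $b_D$ by a locally constant amount $\gamma\ne0$. To match the mean event rates, it must miss $b_Z$ by $-\gamma\delta$. The equations extend analytically to complex $v$. Give $v$ masses $-2\pi i/\gamma$ and $2\pi i/\gamma$ near two close times $s$ and $t$. The first error then contributes the factor $\exp[2\pi i\{D(t)-D(s)\}]=1$, whoever has switched. The second contributes $\exp[-2\pi i\{\delta(t)-\delta(s)\}]\ne1$, and nothing remains to cancel it.

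One may doubt that knowledge of the assignment affects all patients equally, or that treatment has no delayed effect. Both restrictions can be relaxed. Take $N_0=0$ and let $N$ have $\mathcal F_t$-intensity

$$
U(t)+V(t)+b_D(t)D(t)+b_Z(t)Z. \tag{3}
$$

Here $U$ is $\mathcal F_0$-measurable, independent of $Z$, and bounded in absolute value by $K$. The process $V$ is adapted, bounded by $K$ and $K$-Lipschitz, with $\mathbb E_zV(t)=0$ for both $z$. We require an adapted process $\dot V$, bounded by $K$, such that

$$
|V(t)-V(s)-(t-s)\dot V(s)|\le K(t-s)^2\quad\text{whenever }S([s,t])=0. \tag{4}
$$

Otherwise $V$ may depend arbitrarily on assignment, prognosis and history.

The centering of $V$ costs nothing. Its arm-specific means can be moved into $U$ and $b_Z$, and Assumption 2 ensures that (4) persists with a larger $K$. Thus (3) covers patient-specific direct effects and carry-over effects $\int_0^tk(s,t)D(s)\,ds$ with patient-specific kernels, provided that these functions and their first two derivatives are bounded.

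**Theorem 2.** Suppose that an observed law satisfying Assumption 2 has two representations of the form (3)–(4), with bounded coefficients $b$ and $\tilde b$. If $b_D$ and $\tilde b_D$ are Lipschitz, then $\tilde b(s)=b(s)$ for almost every $s$ with $\delta'(s)\ne0$.

In (3), $b_D$ is the immediate effect of treatment. If $V$ describes only heterogeneity in the direct effect, then $b_Z$ is the average direct effect. If $V$ includes carry-over, then $b_Z$ also absorbs the between-arm difference in mean carry-over.

The recurrences are essential.

**Proposition 2.** There is a single law of $(Z,D,T_1)$, with $\delta'\equiv-1/2$, that is compatible with model (1), Assumptions 1–3 and $b_D\equiv\beta$ for every $\beta\in[0,1/2]$.

## 4 Estimation

We have $n$ independent copies of $(Z,D,N)$, with empirical mean $\mathbb E_n$. Fix $\alpha\in(0,1]$ and $\kappa>0$. Let $\mathbb B$ be the set of pairs of functions that are bounded by $K$ and $\alpha$-Hölder with constant $K$. Let $\mathcal P$ be the class of laws satisfying model (1) and Assumptions 1–3 with $b\in\mathbb B$ and

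$$
|\rho_k(t_1,\dots,t_k)-\rho_k(s,\dots,s)|\le K^k\max_j|t_j-s|^\alpha,\qquad |\delta(t)-\delta(s)|\ge\kappa|t-s|. \tag{5}
$$

The first condition restricts moments, not paths. It allows $U$ to jump, and $\alpha$ may be arbitrarily small. Define

$$
\hat b\in\operatorname*{arg\,min}_{\tilde b\in\mathbb B}\ \sup_{u\in\mathcal U}\big|\mathbb E_n\{Z^cH(-u;\tilde b)\}\big|. \tag{6}
$$

The statistics in (6) are real and bounded. A minimizer exists because the criterion is continuous on the compact set $\mathbb B$.

**Theorem 3.** There are constants $C,c>0$, depending only on $K$, $\alpha$, $\kappa$ and $\mathbb E(Z)$, such that for $n\ge2$,

$$
\sup_{P\in\mathcal P}P\Big\{\|\hat b-b\|_\infty>\frac{C}{\sqrt{\log n}}\Big\}\le Ce^{-c\sqrt n}.
$$

A logarithmic rate cannot be avoided over the whole class.

**Theorem 4.** Let $K\ge3$ and $\kappa\le1/8$. For every $k\ge1$, the class $\mathcal P$ contains two laws, with $b_D\equiv0$ and $b_D\equiv1/(20k)$, whose observed distributions coincide on the event $\{N([0,1])\le k\}$. Moreover, for some $c>0$ and all large $n$,

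$$
\inf_{\tilde B}\ \sup_{P\in\mathcal P}P\Big\{|\tilde B-B_D(1)|\ge c\,\frac{\log\log n}{\log n}\Big\}\ge\frac14,
$$

where the infimum is over all estimators.

The construction uses background events, $N_0\neq0$. We do not close the gap between the two logarithmic rates.

The worst case is much slower than what can be achieved under a rank condition. Suppose that $b_D=\beta^\top\phi$ for known, linearly independent, continuous functions $\phi_1,\dots,\phi_p$. The direct effect remains nonparametric. Choose bounded weights $w_1,\dots,w_p$, and put

$$
R_l(\tilde\beta)=\int_0^1w_l\,\{dN-\tilde\beta^\top\phi\,D\,dt\},
$$

$$
q_l(\tilde\beta)=\sum_{z=0}^1(2z-1)\Big\{\mathrm{Var}_zR_l(\tilde\beta)-\mathbb E_z\int_0^1w_l^2\,dN\Big\}. \tag{7}
$$

The expression in braces is the overdispersion of the weighted count after the candidate treatment effect is removed. It does not involve $b_Z$. Let $\hat q$ be the sample version of $q=(q_1,\dots,q_p)^\top$. Let $\hat\beta$ be the root of $\hat q$ nearest to the coefficient vector of the $L_2$ projection of $\hat b_D$ on $\phi$. If there is no root, use that coefficient vector.

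**Theorem 5.** Let $P\in\mathcal P$ and $b_D=\beta^\top\phi$. Then $q(\beta)=0$. If the Jacobian $J$ of $q$ at $\beta$ is nonsingular, then

$$
\sqrt n(\hat\beta-\beta)\rightsquigarrow\mathcal N(0,J^{-1}\Sigma J^{-\top}),\qquad \Sigma=\sum_{z=0}^1\frac{\mathrm{Var}_z(\chi)}{\mathbb P(Z=z)},
$$

where $\chi_l=[R_l(\beta)-\mathbb E\{R_l(\beta)\mid Z\}]^2-\int w_l^2\,dN$.

The estimator (6) serves here only to select a root. Its slow rate does not enter the limit distribution.

## 5 An Analytic Example

**Constant effect.** Let $b_D\equiv\beta$ and $w_1\equiv1$. Write $Y=N([0,1])$ for the event count and $A=\int_0^1D$ for the time on treatment. Suppose that $\nu=\mathrm{Var}_1(A)-\mathrm{Var}_0(A)$ is nonzero. Then $q$ is a parabola with leading coefficient $\nu$ and vertex at

$$
\beta_G=\{\mathrm{Cov}_1(Y,A)-\mathrm{Cov}_0(Y,A)\}/\nu .
$$

This is the GENIUS estimand for outcome $Y$ and exposure $A$. The true effect is a root of the parabola, so

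$$
(\beta_G-\beta)^2=-q(\beta_G)/\nu,\qquad J=2\nu(\beta-\beta_G).
$$

Thus the absolute bias of GENIUS is a function of observed means and covariances. The rank condition of Theorem 5 holds exactly when that bias is nonzero.

**Crossover at progression.** Let a progression time $W$ be uniform on $(0,2)$. Take $N_0=0$ and $U(t)=1+\lambda\mathbf 1(t>W)$, with $\lambda>0$. Control patients cross over at $W$. Patients in the treatment arm never switch, and their progression is not recorded.

In the control arm the event rate changes by $\beta+\lambda$ at crossover. A before-and-after comparison therefore has bias $\lambda$, however narrow its window. Likewise $\beta_G=\beta+\lambda$. Direct calculation gives

$$
q(\tilde\beta)=\mathrm{Var}\{(1-W)_+\}\,\{\lambda^2-(\beta+\lambda-\tilde\beta)^2\},
$$

with roots $\beta$ and $\beta+2\lambda$. By Theorem 1, the remaining equations exclude the second root. If $b_Z$ is Hölder, Theorem 5 gives a root-$n$ estimator of $\beta$.

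## References

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Annals of Statistics* 34, 1204–1232.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Volume I, 2nd edn. Springer.

Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics* 51, 228–235.

Jiang, Z., Chen, S. and Ding, P. (2023). An instrumental variable method for point processes: generalised Wald estimation based on deconvolution. arXiv:2301.03246.

Kang, H., Guo, Z., Liu, Z. and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

Kundu, R., Flory, J., Hennessy, S. and Ertefaie, A. (2026). Optimal treatment policy estimation for recurrent events with a competing terminal event: an instrumented difference-in-differences approach. arXiv:2606.04134.

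Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30, 67–80.

Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E. J. and Zucker, D. M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. *Biometrics* 73, 1140–1149.

Matsui, S. (2004). Analysis of times to repeated events in two-arm randomized trials with noncompliance and dependent censoring. *Biometrics* 60, 965–976.

Michiels, H., Vandebosch, A. and Vansteelandt, S. (2023). Adjusting for time-varying treatment switches in randomized clinical trials: the danger of extrapolation and how to avoid it. arXiv:2303.06099.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics – Theory and Methods* 20, 2609–2631.

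Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science* 36, 443–464.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ying, A. (2022). A robust instrumental variable method accounting for treatment switching in open-label randomized controlled trials. arXiv:2204.13219.

Ying, A. and Tchetgen Tchetgen, E. J. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. *Biometrics* 79, 1597–1609.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. Since $(1+y)^m=\sum_k(m)_ky^k/k!$, Assumption 2 gives, for $y\ge0$,

$$
\mathbb E_z(1+y)^{N(I)}\le e^{Ky|I|},\qquad \mathbb E_z\{(1+y)^{N(I)}S(I)\}\le K|I|e^{Ky|I|}. \tag{8}
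$$

These inequalities also hold coefficient by coefficient in $y$.

### A.1 Proof of Proposition 1

Write $\lambda_1$ for the intensity (1), and set

$$
M_t=\prod_{s\in N_1,\ s\le t}\{1+v(s)\}\exp\Big(-\int_0^tv\lambda_1\Big),\qquad L=\prod_{s\in N_0}\{1+v(s)\}\exp\Big(\int_0^1vU\Big).
$$

Then $H(v;b)=LM_1$, and $dM_t=M_{t-}v(t)\{dN_1(t)-\lambda_1(t)dt\}$. Thus $M$ is a local martingale. The variables $\sup_t|M_t|$, $|L|$ and $|LM_1|$ are bounded by a constant multiple of $(1+\|v\|_\infty)^{N([0,1])}$, which is integrable by (8). Hence $M$ is a martingale and $\mathbb E\{H(v;b)\mid\mathcal F_0\}=L$.

By Assumption 1, $\mathbb E_zL=\mathbb EL$. This is the probability generating functional of the untreated process evaluated at $1+v$. Its factorial moment expansion is (2), which converges absolutely because $\rho_k\le K^k$. ∎

### A.2 A periodicity lemma

Fix disjoint windows $I_1=(s,s+h]$ and $I_2=(t,t+h]$, and let $I=I_1\cup I_2$. For $x\in\mathbb C^2$, put

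$$
v_x=(x_1\mathbf 1_{I_1}+x_2\mathbf 1_{I_2})/h.
$$

Given two pairs $b$ and $\tilde b$, write $(\gamma_D,\gamma_Z)=b-\tilde b$. Let $\gamma_j$ be the average of $\gamma_D$ over $I_j$. When $\gamma_1\gamma_2\neq0$, define

$$
x^*=\Big(-\frac{2\pi i}{\gamma_1},\ \frac{2\pi i}{\gamma_2}\Big),\qquad v^*=v_{x^*},\qquad \xi=\max(|x_1^*|,|x_2^*|).
$$

**Lemma 1.** Suppose that Assumption 2 holds. Let $b$ and $\tilde b$ be any real measurable pairs bounded by $K$, with $\gamma_1\gamma_2\ne0$. Put $g=|\mathbb E_1H(v^*;b)|$. Then, with $C$ depending only on $K$,

$$
g\,\big|e^{2\pi i\{\delta(t)-\delta(s)\}}-1\big|\le|\Psi(v^*;b)|+|\Psi(v^*;\tilde b)|+g\,\Big|\int v^*(\gamma_D\delta+\gamma_Z)\Big|+Che^{C\xi}. \tag{9}
$$

*Proof.* By definition,

$$
H(v^*;\tilde b)=H(v^*;b)\,e^{\int v^*\gamma_DD}\,e^{Z\int v^*\gamma_Z}.
$$

Because $v^*$ is purely imaginary, both exponentials have modulus one, and $|H(v^*;b)|\le(1+\xi/h)^{N(I)}$. If $S(I)=0$, then $D$ is constant on each window, so $\int v^*\gamma_DD\in2\pi i\mathbb Z$. It follows from (8) that

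$$
\big|\mathbb E_zH(v^*;\tilde b)-e^{z\int v^*\gamma_Z}\,\mathbb E_zH(v^*;b)\big|\le2\,\mathbb E_z\{(1+\xi/h)^{N(I)}S(I)\}\le4Khe^{2K\xi}.
$$

Subtracting the two arms gives

$$
g\,\big|e^{\int v^*\gamma_Z}-1\big|\le|\Psi(v^*;b)|+|\Psi(v^*;\tilde b)|+8Khe^{2K\xi}.
$$

Since $\delta$ is $2K$-Lipschitz and $|\gamma_D|\le2K$,

$$
\Big|\int v^*\gamma_D\delta-2\pi i\{\delta(t)-\delta(s)\}\Big|\le8K^2h\xi .
$$

Write $\int v^*\gamma_Z=\int v^*(\gamma_D\delta+\gamma_Z)-\int v^*\gamma_D\delta$. The exponential is $1$-Lipschitz on the imaginary axis, and $g\le e^{2K\xi}$. Combining the last two displays proves (9). ∎

We also need two facts about $\psi(x)=\Psi(v_x;\tilde b)$. First, replace each Taylor coefficient of $H(v_x;\tilde b)$ by its absolute value and set $x_1=x_2=y$. The resulting series is dominated coefficientwise by $(1+y/h)^{N(I)}e^{4Ky}$. By (8), $\psi$ is therefore entire, and its Taylor coefficients satisfy

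$$
\sum_{j+l=m}|\psi_{jl}|\le2(6K)^m/m!. \tag{10}
$$

Second, let $b$ be the true pair in (1). Differentiating $\psi(x)-\Psi(v_x;b)$ at zero and using Proposition 1 gives

$$
x\cdot\nabla\psi(0)=\int v_x(\gamma_D\delta+\gamma_Z). \tag{11}
$$

### A.3 Proof of Theorem 1

Enlarge $K$ so that it bounds $\tilde b$. For each pair of windows, $\psi$ is entire and vanishes on the real square $[-h,0]^2$. Hence it vanishes identically. By (11), $\gamma_D\delta+\gamma_Z$ integrates to zero over every short interval, so

$$
\gamma_Z=-\gamma_D\delta\quad\text{almost everywhere.} \tag{12}
$$

Almost every $s\in(0,1)$ is a Lebesgue point of $\gamma_D$, a point of differentiability of $\delta$, and a point at which the limits in Assumption 3 hold. Fix such an $s$ and suppose that $\gamma_D(s)\ne0$. By (12), it suffices to show that $\delta'(s)=0$.

Fix $a\in(0,1)$. Take $t=s+\eta$ and $h=a\eta$, and let $\eta\downarrow0$. Both $\gamma_1$ and $\gamma_2$ tend to $\gamma_D(s)$. Consequently,

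$$
\xi\to\xi_0:=2\pi/|\gamma_D(s)|,\qquad \int v^*\to0.
$$

The function $v^*$ is supported in $[s,s+2\eta]$ and bounded by $\xi/(a\eta)$. By Assumption 3, the $k$th integral in (2) equals $r_k(s)(\int v^*)^k+o(1)$, which tends to zero. That integral is also bounded by $(2K\xi)^k$. Dominated convergence yields $G(v^*)\to1$.

Apply Lemma 1. The first three terms on the right of (9) vanish, and $g=|G(v^*)|\to1$. Dividing by $\eta$ and passing to the limit gives

$$
2\pi|\delta'(s)|\le Ca\,e^{C\xi_0}.
$$

Neither $C$ nor $\xi_0$ depends on $a$. Letting $a\downarrow0$ gives $\delta'(s)=0$. ∎

### A.4 Proof of Theorem 2

Under (3), the mean event rates in the two arms differ by $b_D\delta+b_Z$. The same holds for $\tilde b$, which gives (12).

Fix $s$ with $\gamma_D(s)\ne0$. After discarding a null set of times, we may assume that $\delta'(s)$ exists and that $s$ is almost surely a Lebesgue point of $U$ in both representations. Choose the windows as in Section A.3 and put $I^+=[s,s+2\eta]$. The $O(\cdot)$ terms below have deterministic constants, which may depend on $a$ and $s$. Since $\gamma_D$ is Lipschitz, $\int v^*=O(\eta)$.

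In the first representation, denote the intensity (3) by $\lambda$. Then

$$
H(v^*;b)=M\,e^{\int v^*U}e^{\int v^*V},\qquad M=\prod_j\{1+v^*(T_j)\}\,e^{-\int v^*\lambda}.
$$

As in Section A.1, $\mathbb E(M\mid\mathcal F_s)=1$. By (8), $\mathbb E_z|M|=O(1)$ and $\mathbb E_z\{|M|S(I^+)\}=O(\eta)$. Define the $\mathcal F_s$-measurable variable

$$
\Lambda=\int v^*(y)\{V(s)+(y-s)\dot V(s)\}\,dy=O(\eta).
$$

By (4) and the Lipschitz property of $V$, both $\int v^*V$ and $e^{\int v^*V}-1$ equal

$$
\Lambda+O(\eta^2)+O(\eta)S(I^+).
$$

Since $V$ is centered in each arm, the first expansion gives $\mathbb E_z\Lambda=O(\eta^2)$. The second gives

$$
\mathbb E_zH(v^*;b)=\mathbb E_z\big\{e^{\int v^*U}(1+\Lambda)\big\}+O(\eta^2).
$$

By the choice of $s$, $e^{\int v^*U}\to1$ almost surely, and this variable has modulus one. As $U$ is independent of $Z$, we obtain

$$
\mathbb E_zH(v^*;b)=\mathbb E\,e^{\int v^*U}+o(\eta).
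$$

Hence $\Psi(v^*;b)=o(\eta)$ and $g\to1$. The second representation gives $\Psi(v^*;\tilde b)=o(\eta)$ in the same way. Lemma 1 again yields $2\pi|\delta'(s)|\le Ca\,e^{C\xi_0}$, with $C$ independent of $a$. Thus $\delta'(s)=0$. ∎

### A.5 Proof of Proposition 2

Let $W$ be uniform on $(0,2)$. Patients in arm 1 are always treated, and patients in arm 0 have $D(t)=\mathbf 1(t>W)$. Define $T_0$ by

$$
\mathbb P(T_0>t\mid W)=\exp\{-t+\beta(t-W)_+\}.
$$

Its marginal hazard $\mu$ is continuous and takes values in $[1/2,1]$. Let $N_0$ be a Poisson process with intensity $\mu$ and first point $T_0$, conditionally independent of $W$ given $T_0$. Take $Z$ independent of these variables, and set

$$
U\equiv1,\qquad b_D\equiv\beta,\qquad b_Z=1-\mu-\beta.
$$

The untreated process is Poisson with continuous intensity. The conditional density of $W$ given $N_0$ on $[0,1]$ is bounded. Hence Assumptions 1–3 hold for a suitable $K$.

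In arm 1, $N$ is Poisson with intensity $2$. In arm 0,

$$
\mathbb P(T_1>t\mid W,Z=0)=e^{-t+\beta(t-W)_+}\,e^{-t-\beta(t-W)_+}=e^{-2t}.
$$

The law of $(Z,D,T_1)$ does not depend on $\beta$. ∎

### A.6 Proof of Theorem 3

We first make Theorem 1 quantitative.

**Lemma 2.** Let $P\in\mathcal P$ and $\tilde b\in\mathbb B$. If $\sup_{u\in\mathcal U}|\Psi(-u;\tilde b)|\le\varepsilon$ for some $\varepsilon\in(0,1/2]$, then

$$
\|\tilde b-b\|_\infty\le C\{\log(1/\varepsilon)\}^{-1/2},
$$

where $C$ depends only on $(K,\alpha,\kappa)$.

*Proof.* We begin with $\gamma_D$, which we may assume is not identically zero. Let $|\gamma_D|$ attain its maximum at $s_0$, and put $\theta=2K/\|\gamma_D\|_\infty\ge1$. Set

$$
\eta=e^{-A_1\theta},\qquad h=e^{-A_2\theta},\qquad k=\lceil A_3\theta\rceil .
$$

The constants $A_1<A_2<A_3$ will be chosen in this order and depend only on $(K,\alpha,\kappa)$. Take an interval $[s,s+2\eta]\subset[0,1]$ containing $s_0$, and let $t=s+\eta$.

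**Step 1: a lower bound at $x^*$.** For large $A_1$, Hölder continuity gives $|\gamma_j|\ge K/\theta$. Hence

$$
\pi/K\le\xi\le C\theta,\qquad \Big|\int v^*\Big|\le C\theta^2\eta^\alpha .
$$

By (2) and (5), after increasing $A_1$ if necessary,

$$
|G(v^*)-1|\le(2\eta)^\alpha e^{2K\xi}+e^{K|\int v^*|}-1\le\tfrac12 .
$$

We may also assume that $\kappa\eta\le|\delta(t)-\delta(s)|\le1/2$. Since $|e^{2\pi iy}-1|\ge4|y|$ for $|y|\le1/2$, the left side of (9) is at least $2\kappa\eta$. Choose $A_2$ so that $h\le\xi$ and the last term of (9) is at most $\kappa\eta$. Using (11), we obtain

$$
\kappa\eta\le|\psi(x^*)|+\tfrac32|x^*\cdot\nabla\psi(0)|. \tag{13}
$$

**Step 2: extrapolation.** Let $Q$ be the Taylor polynomial of $\psi$ of total degree $k$. By (10),

$$
|\psi(x)-Q(x)|\le(Cy/k)^k\quad\text{when }\max_j|x_j|\le y\le k/C.
$$

For large $A_3$, this applies with $y=h$ and with $y=\xi$. In particular, $|Q(-hu)|\le\varepsilon+(Ch/k)^k$ for $u\in[0,1]^2$.

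If a univariate polynomial of degree at most $k$ is bounded by one on $[0,1]$, its absolute coefficients sum to at most $(4e)^k$. Indeed, Lagrange interpolation at the points $j/k$ bounds that sum by

$$
\sum_{j=0}^k\frac{(2k)^k}{j!\,(k-j)!}=\frac{(4k)^k}{k!}.
$$

Interpolation in two variables gives the factor $(4e)^{2k}$. Apply this to $u\mapsto Q(-hu)$. Since its total degree is at most $k$ and $\xi/h\ge1$, both $|Q(x^*)|$ and $|x^*\cdot\nabla\psi(0)|$ are at most

$$
(C\xi/h)^k\{\varepsilon+(Ch/k)^k\}.
$$

Substitution in (13) gives

$$
\kappa\eta\le(C\theta/h)^k\varepsilon+(C\theta/k)^k .
$$

Choose $A_3$ so that the last term is at most $\kappa\eta/2$. Then $\varepsilon\ge e^{-C\theta^2}$, which is the required bound for $\gamma_D$.

**Step 3: the direct effect.** Let $I_0$ be any window of length $h_0=\sqrt\varepsilon/3$. Its indicator belongs to $\mathcal U$. By (10) and (11),

$$
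\Big|\int_{I_0}(\gamma_D\delta+\gamma_Z)\Big|\le\varepsilon+Ch_0^2.
$$

Hölder continuity of $\gamma_Z$ now gives $\|\gamma_Z\|_\infty\le\|\gamma_D\|_\infty+C\varepsilon^{\alpha/2}$. ∎

It remains to control the empirical criterion. The set $\mathbb B$ has a uniform $\varepsilon$-net with at most $\exp(C\varepsilon^{-1/\alpha})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1). Rounding endpoints and heights covers $\mathcal U$ by $O(\varepsilon^{-6})$ brackets $[u^-,u^+]$, with values in $[0,1]$ and $\int(u^+-u^-)\le C\varepsilon$.

Within a bracket, the product in $H(-u;\tilde b)$ varies by at most $\int(u^+-u^-)\,dN$, whose mean is at most $C\varepsilon$. The exponential factor is Lipschitz in $u$ for the $L_1$ norm and in $\tilde b$ for the uniform norm. Thus the functions $Z^cH(-u;\tilde b)$ are covered by $\exp(C\varepsilon^{-1/\alpha})$ bounded brackets of $L_1(P)$ size $C\varepsilon$.

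Take $\varepsilon=n^{-\alpha/4}$. Hoeffding's inequality and a union bound give

$$
\sup_{u\in\mathcal U,\ \tilde b\in\mathbb B}\big|(\mathbb E_n-\mathbb E)\{Z^cH(-u;\tilde b)\}\big|\le Cn^{-\alpha/4}
$$

with probability at least $1-Ce^{-c\sqrt n}$. Now $\mathbb E\{Z^cH(-u;\tilde b)\}=\mathrm{Var}(Z)\Psi(-u;\tilde b)$, which vanishes at $\tilde b=b$. On the event above, the minimizing property of $\hat b$ therefore implies $\sup_u|\Psi(-u;\hat b)|\le Cn^{-\alpha/4}$. Lemma 2 completes the proof, with small $n$ absorbed into $C$. ∎

### A.7 Proof of Theorem 4

Put

$$
\varepsilon=\frac1{20k},\qquad F(t)=\frac t2,\qquad \mu=1-\varepsilon F,\qquad \mathbf 1_w=\mathbf 1_{(w,1]}.
$$

In both laws $U\equiv1$, arm 1 is always treated, and arm 0 has $D(t)=\mathbf 1(t>W)$ for some $W\in[0,1]\cup\{\infty\}$. The events due to $U$ form an independent unit Poisson process. We call the remaining events the core process.

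**Step 1: an algebraic identity.** For a finite set $X\subset[0,1]$ and a bounded real function $f$, let

$$
j_f(X)=e^{-\int f}\prod_{t\in X}f(t).
$$

For $f\geq0$, this is the Janossy density (the density of the unordered set of points) of a Poisson process with intensity $f$. Independent superposition corresponds to

$$
(p*p')(X)=\sum_{X'\subset X}p(X')\,p'(X\setminus X'),
$$

and $j_f*j_{f'}=j_{f+f'}$. Define

$$
\Phi_w(X;y)=\int_0^1j_{\mu+r\varepsilon F+y\varepsilon\mathbf 1_w}(X)\,dr .
$$

Then $\Phi_w(\cdot;y)*j_{\varepsilon\mathbf 1_w}=\Phi_w(\cdot;y+1)$. Since $\frac12\int_0^1\mathbf 1_w\,dw=F$, the chain rule gives

$$
\frac12\int_0^1\partial_y\Phi_w(X;0)\,dw=\int_0^1\frac{d}{dr}j_{\mu+r\varepsilon F}(X)\,dr=j_1(X)-j_\mu(X). \tag{14}
$$

Write $\zeta/(e^\zeta-1)=\sum_{m\geq0}\omega_m\zeta^m$. These are the Bernoulli coefficients, with $\omega_0=1$ and $|\omega_m|\le1$. Set $\mathcal Bp=\sum_m\omega_mp^{(m)}(0)$. If $p(y)$ is a polynomial times $e^{\zeta y}$, with $|\zeta|<1$, then

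$$
\mathcal B\{p(\cdot+1)-p\}=p'(0). \tag{15}
$$

This is immediate for $p(y)=e^{\zeta y}$, and the general case follows by differentiating in $\zeta$. Each $\Phi_w(X;\cdot)$ has this form.

**Step 2: a switching mechanism.** Define

$$
a(w\mid X)=\frac{\mathcal B\,\Phi_w(X;\cdot)}{2j_\mu(X)}\quad\text{if }|X|\le k,\qquad a(w\mid X)=\frac12\quad\text{otherwise},
$$

where $|X|$ is the number of points. The ratio $\Phi_w(X;y)/j_\mu(X)$ is the average over $r\in[0,1]$ of

$$
e^{-r\varepsilon/4-y\varepsilon(1-w)}\prod_{t\in X}\Big\{1+\frac{r\varepsilon F(t)+y\varepsilon\mathbf 1_w(t)}{\mu(t)}\Big\}.
$$

Let $|X|\le k$ and use $\mu\ge1/2$. At $y=0$, this expression lies between $e^{-1/80}$ and $e^{1/20}$. Its $m$th derivative at zero is bounded in absolute value by

$$
e^{1/20}(\varepsilon+2k\varepsilon)^m\le e^{1/20}(3/20)^m.
$$

Summing over $m\ge1$ shows that $3/8\le a\le5/8$. Thus $a(\cdot\mid X)$ is a valid subdensity for $W$. We put the remaining mass at $\infty$.

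**Step 3: the two laws.** Under $P_1$, let $N_0$ be Poisson with intensity $\mu$, and draw $W$ from $a(\cdot\mid N_0)$. Set $b_D\equiv\varepsilon$ and $b_Z=\varepsilon(F-1)$.

In arm 1 the core process is unit Poisson. In arm 0 its Janossy density is

$$
j_\mu+\int_0^1\{a(w\mid\cdot)j_\mu\}*(j_{\varepsilon\mathbf 1_w}-j_0)\,dw .
$$

The convolution at $X$ involves only subsets of $X$. If $|X|\le k$, then (15) shows that the integrand equals $\frac12\partial_y\Phi_w(X;0)$. By (14), the density is exactly $j_1(X)$.

Under $P_0$, set $b\equiv0$ and let $N_0$, which is now the core process, be unit Poisson. Given $N_0=X$ with $|X|\le k$, draw $W$ from its conditional law under $P_1$, given that the core process in arm 0 equals $X$. For $|X|>k$, use the subdensity $1/2$.

The joint laws of $Z$, $D$ and the core process agree whenever the core has at most $k$ points. Hence the observed laws agree on $\{N([0,1])\le k\}$. Their total variation distance is at most the probability that a unit Poisson variable exceeds $k$, which is at most $1/(k+1)!$.

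**Step 4: membership in $\mathcal P$.** Both untreated processes are Poisson, with intensities $2$ and $2-\varepsilon F$. The conditions on $b$ and $\rho_m$ therefore hold with $K=3$.

Under either law, $N$ can be embedded in a Poisson process of intensity $3$. Under $P_1$, the bound $a\le1$ gives $\mathbb E_z\{(N(I))_mS(I)\}\le|I|(3|I|)^m$. Under $P_0$, splitting according to whether the core has at most $k$ points gives at most twice this bound. So Assumption 2 holds with $K=3$.

Under either law, the contribution of an empty core shows that the subdensity of $W$ in arm 0 is at least $\frac38e^{-1-\varepsilon}>\frac18$. Thus $\delta'\le-1/8$ almost everywhere.

**Step 5: the risk bound.** Take the smallest $k$ with $(k+1)!\ge2n$. Then $k\le C\log n/\log\log n$, and the two laws of the sample are at total variation distance at most $1/2$. The corresponding values of $B_D(1)$ differ by $\varepsilon$. For any estimator, the two probabilities of an error of at least $\varepsilon/2$ therefore sum to at least $1/2$. ∎

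### A.8 Proof of Theorem 5

Put $R_l^\circ=R_l(\beta)-Z\int w_lb_Z$. The first two derivatives of $y\mapsto H(yw_l;b)$ at zero are $R_l^\circ$ and $(R_l^\circ)^2-\int w_l^2\,dN$. By Proposition 1, their means do not depend on the arm, with differentiation under the expectation justified by (8). Since $R_l^\circ-R_l(\beta)$ is constant within each arm, $q_l(\beta)=0$.

Each $\hat q_l$ is a quadratic polynomial whose coefficients are smooth functions of sample means. All the moments involved are finite by (8). Hence $\hat q$ and its Jacobian converge in probability, uniformly on compact sets, and the delta method gives $\sqrt n\,\hat q(\beta)\rightsquigarrow\mathcal N(0,\Sigma)$.

Choose a closed ball around $\beta$ on which the derivative of $\tilde\beta\mapsto\tilde\beta-J^{-1}q(\tilde\beta)$ has norm at most $1/4$. With probability tending to one, the map $\tilde\beta\mapsto\tilde\beta-J^{-1}\hat q(\tilde\beta)$ is a contraction of this ball into itself, with constant $1/2$. Then $\hat q$ has exactly one root in the ball, at distance at most $2|J^{-1}\hat q(\beta)|=O_p(n^{-1/2})$ from $\beta$.

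By Theorem 3, the projection coefficients of $\hat b_D$ converge to $\beta$ in probability. This root is therefore $\hat\beta$ with probability tending to one. A Taylor expansion gives

$$
\hat\beta-\beta=-J^{-1}\hat q(\beta)+o_p(n^{-1/2}),
$$

and the stated limit follows. ∎
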